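# A TRICHOTOMY FOR DUAL DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study autonomous problems of Bolza with locally Lipschitz data and compact velocity sets of linear growth. We ask when the Legendre transform of the value function is the viscosity solution of the dual equation of dynamic programming for every convex terminal cost with bounded domain, and stays so after any constant is added to the dynamics and any linear function of the state to the running cost. This happens in exactly three cases: the Hamiltonian is convex in the state; it is concave in the state; or the state enters the dynamics linearly and the cost through an indefinite quadratic form whose positive cone is invariant under the free motion. We also determine when the open-loop maximin of a linear differential game, with quadratic control costs and a convex Lipschitz running cost, solves the Isaacs equation for all convex Lipschitz terminal costs.

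## 1. INTRODUCTION

Our subject is the control problem

$$(1)\qquad \text{minimize }\int_a^b L(t,x(t),u(t))\,dt+l(x(b)),$$

$$(2)\qquad \dot x=f(t,x,u),\quad u(t)\in U,\quad x(a)=c\in R^n,$$

with Hamiltonian

$$(3)\qquad H(t,x,y)=\max_{u\in U}\{\langle y,f(t,x,u)\rangle-L(t,x,u)\}.$$

We work directly with $H$, under the following standing hypothesis.

**(H)** $H$ is continuous, it is convex in $y$, and there are constants $k$ and $k_R$ $(R>0)$ such that

$$|H(t,x,y)-H(t,x,y')|\le k(1+|x|)|y-y'|,$$

$$|H(t,x,y)-H(t,x',y)|\le k_R(1+|y|)|x-x'|\quad\text{for }|x|,|x'|\le R.$$

This holds if $U$ is compact, $f$ and $L$ are continuous and locally Lipschitz in $x$ uniformly in $(t,u)$, and $|f|\le k(1+|x|)$. A *terminal cost* is a lower semicontinuous function $l:R^n\to R\cup\{+\infty\}$ whose effective domain is nonempty and bounded. Put $\Lambda(t,x,w)=\sup_y\{\langle y,w\rangle-H(t,x,y)\}$. The value function of the relaxed problem is

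$$(4)\qquad S(t,x)=\inf\Big\{\int_t^b\Lambda(\tau,x(\tau),\dot x(\tau))\,d\tau+l(x(b)):\ x(t)=x\Big\},$$

the infimum being over absolutely continuous arcs.

Nowakowski [11] proposed to carry out dynamic programming in the space of multipliers. With the cost multiplier normalized to $y^0=-1$, his unknown is the value of $-\langle y,x\rangle-S(t,x)$ at a stationary point $x=x(t,y)$. It is to be found from the dual equation

$$(5)\qquad V_t(t,y)+H(t,-V_y(t,y),y)=0.$$

His verification theorem assumes a solution that is differentiable in the multipliers for almost every $t$. It compares only those trajectories that lift to multiplier arcs of bounded variation. The paper leaves open for which problems solving (5) does solve the control problem.

One choice of $x(t,y)$ is available for every problem and every multiplier, namely the maximizing one, and we consider only this choice. It gives the *dual value function*

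$$(6)\qquad V(t,y)=\max_x\{-\langle y,x\rangle-S(t,x)\}.$$

Since the initial point is free in (6), relaxation does not change $V$. This function is finite and locally Lipschitz even when $S$ is discontinuous or its domain has empty interior, and it satisfies (5) almost everywhere. But solutions in that sense are not unique in general, whereas viscosity solutions are. We therefore call $H$ **exact** on $[a,b]$ if $V$ is the viscosity solution of (5) for every convex terminal cost. We show in §2 that exactness is equivalent to a principle of optimality for $V$. We also show that it provides Lipschitz multiplier arcs along the minimizers.

Three sources of exactness are known.

- If $H$ is concave in $x$, the problem is convex, and the duality theory of Rockafellar and Wolenski [13] applies.
- If $H$ is convex in $x$, equation (5) is convex in the gradient, and semiconvex almost everywhere solutions are viscosity solutions [5].
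- If $H$ depends on $x$ alone, (6) is Hopf's formula [9, 3].

In general, (6) is a formula of Hopf type for an equation that is nonconvex in the gradient and depends on the space variable. Such formulas are conjectured for short times, and used for computation, by Chow, Darbon, Osher and Yin [7]. Bernard [4] showed that envelopes of this kind bound the viscosity solution from one side. Roos [14] proved, for smooth Hamiltonians depending only on the gradient, that variational and viscosity solutions agree for all Lipschitz data only in the convex and concave cases.

One might therefore expect convexity or concavity in $x$ to be necessary, apart from degenerate cases like Hopf's. We show that there is one further class. Call

$$H(x,y)+\langle y,v\rangle-\langle\eta,x\rangle,\qquad v,\eta\in R^n,$$

a *tilt* of $H$. It corresponds to the data $f+v$ and $L+\langle\eta,x\rangle$. Our main result, Theorem 4.4, says that for an autonomous $H$ satisfying (H), all tilts are exact if and only if one of the following holds:

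**(I)** $H$ is convex in $x$;

**(II)** $H$ is concave in $x$;

**(III)** $H(x,y)=\langle y,Ax\rangle-\frac12\langle Qx,x\rangle-\langle\gamma,x\rangle+K(y)$, where $Q$ is symmetric and indefinite, and $A^TQ+QA\ge\lambda Q$ for some real $\lambda$.

In (III) the convex Lipschitz function $K$ is arbitrary, so the control set and the control cost play no role. The control problem is then not convex, and (5) is neither convex nor concave in the gradient. To our knowledge, both the exactness of this class and the completeness of the list are new.

The tilts cannot be omitted in general, but we remove them for two families of problems. Theorem 4.3 treats linear dynamics with quadratic state cost, and allows dependence on time. Theorem 4.5 treats $\dot x=u$ with separated costs and a strictly convex control set having $0$ in its interior. In §5 we apply the results to differential games.

## 2. THE DUAL VALUE FUNCTION AND THE DUAL PRINCIPLE OF OPTIMALITY

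Fix a terminal cost $l$, not necessarily convex. The function $\Lambda$ is lower semicontinuous and convex in $w$. It is at least $-H(t,x,0)$, and it is infinite for $|w|>k(1+|x|)$. Hence all arcs of finite cost lie in one ball and have a common Lipschitz constant. By the direct method [6], the infimum (4) is attained when finite, and $S$ is lower semicontinuous. Write

$$I_{t,y}(x)=\langle y,x(t)\rangle+\int_t^b\Lambda(\tau,x,\dot x)\,d\tau+l(x(b)),$$

so that $V(t,y)=-\min I_{t,y}$. Let $M(t,y)$ be the set of initial points $x(t)$ of the minimizers.

For a constant $y$ and any arc on $[t,s]$, the definition of $\Lambda$ gives

$$(7)\qquad \langle y,x(t)\rangle+\int_t^s\Lambda(\tau,x,\dot x)\,d\tau\ \ge\ \langle y,x(s)\rangle-\int_t^sH(\tau,x,y)\,d\tau .$$

Equality holds if $\dot x\in\partial_yH(\tau,x,y)$ a.e., and we then call $x$ a *$y$-arc*. The right side of this inclusion is upper semicontinuous, with nonempty compact convex values and linear growth. So a $y$-arc exists for any prescribed $x(s)$ [1]. In particular $V$ is finite, and $M(t,y)$ is nonempty and compact.

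Solutions of (5) are always understood in the viscosity sense for a terminal value problem, among continuous functions that are Lipschitz in $y$ uniformly in $t$. Such a function $W$ is a *subsolution* if $\theta+H(t,-\pi,y)\ge0$ for all $(\theta,\pi)$ in the Fréchet superdifferential $D^+W(t,y)$, $a<t<b$. It is a *supersolution* if the opposite inequality holds on the subdifferential $D^-W(t,y)$, and a *solution* if it is both.

**Lemma 2.1.** *The function $V$ is a locally Lipschitz subsolution of (5), and for $a<t<b$*

$$(8)\qquad D^-V(t,y)=\operatorname{co}\{(-H(t,x,y),-x):x\in M(t,y)\}.$$

*Proof.* Since the arcs are uniformly bounded, $V$ is uniformly Lipschitz in $y$. Take a minimizer $x(\cdot)$ of $I_{t,y}$. Cut it at $t'$ if $t'>t$, and prolong it by a $y$-arc if $t'<t$. In both cases (7) gives

$$V(t',y')\ge V(t,y)-\int_t^{t'}H(\tau,x(\tau),y)\,d\tau-\langle y'-y,x(t')\rangle .$$

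Write $z=(t,y)$ and $\zeta(z,x)=(-H(t,x,y),-x)$. Then

$$(9)\qquad V(z')\ge V(z)+\langle\zeta(z,x),z'-z\rangle-o(|z'-z|),\qquad x\in M(z),$$

uniformly on bounded sets. So $V$ is locally Lipschitz, and $D^-V(z)$ contains the right side of (8).

As $S$ is lower semicontinuous and $V$ is continuous, $M$ has closed graph. Exchanging $z$ and $z'=z+\delta e$ in (9), we obtain

$$\limsup_{\delta\downarrow0}\frac{V(z+\delta e)-V(z)}{\delta}\le\max_{x\in M(z)}\langle\zeta(z,x),e\rangle$$

for every $e$. This proves the other inclusion.

Finally, if $D^+V(z)\neq\emptyset$, then $V$ is differentiable at $z$ with gradient $\zeta(z,x)$, $x\in M(z)$. So (5) holds at $z$. ∎

The next lemma is the standard comparison principle (cf. [2]).

**Lemma 2.2.** *If $W_1$ is a subsolution, $W_2$ is a supersolution and $W_1\le W_2$ at $t=b$, then $W_1\le W_2$.*

*Proof.* Let $R$ be a Lipschitz constant in $y$ for both functions. Take $C>3k_R$ and put

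$$\chi=\delta e^{C(b-t)}(1+|y|^2)+\delta/(t-a).$$

If the claim fails, $W_1-W_2-\chi$ has a positive maximum for small $\delta>0$, attained only where $a<t<b$. Double the variables with a quadratic penalty. The $y$-components of the resulting super- and subgradients have norm at most $R$. By continuity of $H$, at some maximum point we get in the limit $-\chi_t\le k_R(1+|y|)|\chi_y|$. This contradicts the choice of $C$. ∎

Let $\operatorname{co}S(s,\cdot)$ be the lower semicontinuous convex envelope of $S(s,\cdot)$. Denote by $V^s$ the dual value function of the problem with terminal time $s$ and terminal cost $\operatorname{co}S(s,\cdot)$. This is the function obtained by restarting at time $s$ with no information other than $V(s,\cdot)$. We have $V^s(s,\cdot)=V(s,\cdot)$, and $V^s\ge V$ by Bellman's principle.

**Proposition 2.3.** *The following are equivalent.*

(a) *$V$ is a solution of (5).*

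(b) *$V^s=V$ on $[a,s]\times R^n$ for every $s\in(a,b]$.*

(c) *For all $t\in[a,b)$ and $y\in R^n$, and every convex combination of points $x_i\in M(t,y)$,*

$$(10)\qquad \sum\lambda_iH(t,x_i,y)\ge H\Big(t,\sum\lambda_ix_i,y\Big).$$

*Proof.* By Lemma 2.1, (c) implies (a). If (a) holds, comparison with the subsolution $V^s$ gives $V^s\le V$, and hence (b).

Assume (b). Let $x_i(\cdot)$ be minimizers of $I_{t,y}$ starting at $x_i$. Let $\tilde x$ be a $y$-arc on $[t,s]$ ending at $\sum\lambda_ix_i(s)$. Applying (7) to $\tilde x$ and to each $x_i(\cdot)$, we get

$$\begin{aligned}-V^s(t,y)&\le\sum\lambda_i\{\langle y,x_i(s)\rangle+S(s,x_i(s))\}-\int_t^sH(\tau,\tilde x,y)\,d\tau\\&\le-V(t,y)+\int_t^s\Big\{\sum\lambda_iH(\tau,x_i(\tau),y)-H(\tau,\tilde x(\tau),y)\Big\}d\tau .\end{aligned}$$

So the last integral is nonnegative. Dividing by $s-t$ and letting $s\downarrow t$ gives (10). ∎

The ideas behind this proposition are known. Condition (c) is a form of Oleinik's chord condition and of the regularity conditions for the program maximin in differential games [10]; see also [4, 14]. The link between the semigroup property and viscosity solutions appears in [15].

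*Remark 2.1.* Let $W$ be a solution of (5) with $W(b,\cdot)=V(b,\cdot)$. Then $W\ge V$, so $W$ always gives the lower bound $S(t,x)\ge-\langle y,x\rangle-W(t,y)$. The method of [11] needs equality at $x=-W_y(t,y)$. By (6), this equality holds almost everywhere if and only if $W=V$.

**Corollary 2.4.** *Let $H$ be autonomous. Then $V$ solves (5) for every terminal cost, convex or not, if and only if $H$ is convex in $x$.*

*Proof.* Convexity gives (10). Conversely, suppose that the inequality in (10) fails for some $y$ and some combination of two points $x_1,x_2\in R^n$. For $t$ close to $b$, let $m_i$ be the minimum of $\langle y,x(t)\rangle+\int_t^b\Lambda$ over arcs ending at $x_i$. Put $l(x_i)=-m_i$, and $l=+\infty$ elsewhere. Then $M(t,y)$ contains points within $O(b-t)$ of $x_1$ and of $x_2$, so (c) fails. ∎

When $V$ is a solution, the dual trajectories that [11] postulates along optimal arcs do exist.

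**Theorem 2.5.** *Suppose that $V$ solves (5), and let $x(\cdot)$ minimize $I_{t,y}$. Then there is a Lipschitz arc $y(\cdot)$ on $[t,b]$ with $y(t)=y$ such that*

$$x(s)\in M(s,y(s))\ \text{ for all }s,\qquad \dot x(s)\in\partial_yH(s,x(s),y(s))\ \text{ a.e.}$$

*In particular, $x(s)=-V_y(s,y(s))$ wherever this derivative exists.*

*Proof.* The function

$$e(s,p)=\langle p,x(s)\rangle+S(s,x(s))+V(s,p)$$

is nonnegative, and $e(t,y)=0$. It is continuous, because $S(s,x(s))=\int_s^b\Lambda+l(x(b))$.

Let $s'=s+h$. Test the identity $V^{s'}(s,p)=V(s,p)$ with a $p$-arc ending at $z$, and apply (7) to $x(\cdot)$. By (H) we get, for all $z\in R^n$,

$$\langle p,z-x(s')\rangle+\operatorname{co}S(s',z)-S(s',x(s'))\ge-e(s,p)-C(1+|p|)\,h\,(|z-x(s')|+h),$$

where $C$ depends only on $H$ and $l$. The left side is convex in $z$ and the right side is finite and concave, so an affine function lies between them. Subtracting its slope from $p$, we obtain $p'$ with

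$$|p'-p|\le C(1+|p|)h,\qquad e(s',p')\le e(s,p)+C(1+|p|)h^2 .$$

Iterate from $(t,y)$ and let $h\to0$. The Arzelà–Ascoli theorem gives a Lipschitz arc with $e(s,y(s))\equiv0$, which is the first assertion.

By (8), $\frac d{ds}V(s,y(s))=-H(s,x,y)-\langle x,\dot y\rangle$ a.e. Differentiating $e(s,y(s))=0$ now gives $\langle y,\dot x\rangle=\Lambda(s,x,\dot x)+H(s,x,y)$ a.e., which is the second assertion. ∎

## 3. EXACTNESS WITHOUT CONVEXITY

In this section

$$(11)\qquad H(t,x,y)=\langle y,A(t)x\rangle+K(t,y)-\phi(t,x).$$

Here $A$, $K$ and $\phi$ are continuous, $K$ is convex and Lipschitz in $y$, and $\phi$ is locally Lipschitz in $x$, both uniformly in $t$. Thus $\Lambda(t,x,w)=K^*(t,w-A(t)x)+\phi(t,x)$, where $K^*$ is the conjugate of $K$ in $y$.

A solution of $\dot\xi=A(t)\xi$ will be called a *free motion*. A function of time *changes sign downwards* if it takes a positive value and, at some later time, a negative one.

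**Theorem 3.1.** *Suppose that the function*

$$(12)\qquad \tau\mapsto\sum\lambda_i\phi(\tau,x(\tau)+\xi_i(\tau))-\phi(\tau,x(\tau))$$

*never changes sign downwards when $x(\cdot)$ is an arc on a subinterval with $\int\Lambda<\infty$, the $\lambda_i$ are finitely many convex weights, and the $\xi_i$ are free motions with $\sum\lambda_i\xi_i=0$. Then the Hamiltonian (11) is exact on $[a,b]$.*

*Proof.* Let $l$ be convex. Let $x_i(\cdot)$ be minimizers of $I=I_{t,y}$, $t<b$, with common value $m$, and put $\bar x=\sum\lambda_ix_i$. Define

$$q(\tau)=\sum\lambda_i\phi(\tau,x_i(\tau))-\phi(\tau,\bar x(\tau)),\qquad G(s)=\int_t^sq(\tau)\,d\tau .$$

Condition (10) reads $q(t)\le0$, and this is what we must prove.

By convexity of $K^*$ and $l$, we have $m\le I(\bar x)\le m-G(b)$. So $\bar x$ has finite cost, and

$$(13)\qquad G(b)\le0 .$$

Fix $s\in(t,b]$. We let all the minimizers use their mean control up to time $s$, and their own controls afterwards. That is, we take the free motions $\xi_i$ with $\xi_i(s)=x_i(s)-\bar x(s)$, and put

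$$x_i^s=\bar x+\xi_i\ \text{ on }[t,s],\qquad x_i^s=x_i\ \text{ on }[s,b].$$

These arcs are continuous at $s$, and $\sum\lambda_i\xi_i=0$. Their terminal points are those of the $x_i$, and the mean of their initial points is $\bar x(t)$. On $[t,s]$ we have $\dot x_i^s-Ax_i^s=\sum_j\lambda_j(\dot x_j-Ax_j)$.

Let $J$ be the function (12) formed from $\bar x$ and these $\xi_i$. Convexity of $K^*$ gives

$$m\le\sum\lambda_iI(x_i^s)\le m-G(s)+\int_t^sJ(\tau)\,d\tau .$$

If $G(s)>0$, it follows that $J$ is positive somewhere before $s$. The hypothesis then gives $J(s)\ge0$. But $J(s)=q(s)=G'(s)$. We have proved that

$$(14)\qquad G(s)>0\ \Longrightarrow\ G'(s)\ge0 .$$

If $q(t)>0$, then $G$ is positive just after $t$, and by (14) it stays positive up to and including $b$. This contradicts (13). ∎

## 4. THE CLASSIFICATION THEOREM

We call a continuous function $h$ *strictly convex at $x$ along $\xi$* if there are $\kappa\in R$ and $r>0$ such that

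$$h(x+\sigma\xi)>h(x)+\kappa\sigma\qquad\text{for }0<|\sigma|\le r .$$

It is *strictly concave at $x$ along $\xi$* if $-h$ is strictly convex there.

Our necessary conditions come from limits in which the control disappears. The first lemma is a partial converse of Theorem 3.1 for such limits.

**Lemma 4.1.** *Let $H_\nu$, $\nu=1,2,\dots$, satisfy* (H) *with the same $k$ and be exact on $[a,b]$. Suppose that*

$$H_\nu(t,x,y)\to\langle y,A(t)x+d\rangle-\phi(t,x)$$

*uniformly on bounded sets. Let $\dot z=Az+d$, and let $\xi\ne0$ be a free motion. Then it is impossible that $\phi(a,\cdot)$ is strictly convex at $z(a)$ along $\xi(a)$ while $\phi(b,\cdot)$ is strictly concave at $z(b)$ along $\xi(b)$.*

*Proof.* Suppose that both hold, with a common $r$. Put $z_\sigma=z+\sigma\xi$. Let $\mathcal M$ be the weakly compact set of probability measures on $[-r,r]$ with mean zero, and define

$$J_\mu(t)=\int\phi(t,z_\sigma(t))\,d\mu(\sigma)-\phi(t,z(t)),\qquad m(t)=\min_{\mu\in\mathcal M}\int_t^bJ_\mu(\tau)\,d\tau .$$

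Our assumption gives

$$(15)\qquad J_\mu(a)>0>J_\mu(b)\qquad\text{for all }\mu\in\mathcal M\setminus\{\delta_0\}.$$

We claim that *for every $t\in[a,b)$, some $\mu$ attaining $m(t)$ satisfies $J_\mu(t)\le0$.*

Fix $t$, and for $|\sigma|\le r$ put

$$g_\nu(\sigma)=\min\Big\{\int_t^b\Lambda_\nu(\tau,x,\dot x)\,d\tau:\ x(b)=z_\sigma(b)\Big\},\qquad g(\sigma)=\int_t^b\phi(\tau,z_\sigma)\,d\tau .$$

Each $g_\nu$ is finite and lower semicontinuous. Let $x_{\nu,\sigma}$ be a minimizer. All the arcs of finite cost involved lie in one ball, and the following estimates are uniform on it.

The sets $\partial_yH_\nu(\tau,x,0)$ converge to the point $Ax+d$. Along a $0$-arc we have $\Lambda_\nu=-H_\nu(\tau,x,0)$. Testing with $0$-arcs therefore gives $g_\nu\le g+o(1)$. On the other hand, for each fixed $N$,

$$\Lambda_\nu(\tau,x,w)\ge N|w-Ax-d|+\phi(\tau,x)-o(1).$$

Hence $\dot x_{\nu,\sigma}-Ax_{\nu,\sigma}-d\to0$ in $L^1$. By Gronwall's inequality, $x_{\nu,\sigma}\to z_\sigma$ uniformly, and then $g_\nu\to g$. Both convergences are uniform in $\sigma$.

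Take a supporting line at $0$ to the convex envelope of $g_\nu$. This gives an affine function $\ell_\nu\le g_\nu$ and a measure $\mu_\nu\in\mathcal M$ carried by at most two points, at which $\ell_\nu=g_\nu$. In particular, $\mu_\nu$ minimizes $\int g_\nu\,d\mu$ over $\mathcal M$.

Define a convex terminal cost by $l(z_\sigma(b))=-\ell_\nu(\sigma)$ for $|\sigma|\le r$, and $l=+\infty$ elsewhere. For $\sigma$ in the support of $\mu_\nu$, the arc $x_{\nu,\sigma}$ minimizes $I_{t,0}$ for $H_\nu$ and this $l$. So (10) gives

$$\int H_\nu(t,x_{\nu,\sigma}(t),0)\,d\mu_\nu\ \ge\ H_\nu\Big(t,\int x_{\nu,\sigma}(t)\,d\mu_\nu,\,0\Big).$$

Any weak limit point $\mu$ of the $\mu_\nu$ therefore attains $m(t)$ and satisfies $J_\mu(t)\le0$. The claim is proved.

For $t>a$, this measure gives

$$m(t-\delta)\le m(t)+\int_{t-\delta}^tJ_\mu\,d\tau\le m(t)+o(\delta).$$

Since $m$ is Lipschitz, it is nondecreasing. By (15), $m(t)<0$ for $t<b$ close to $b$, and so $m(a)<0$. The measure given by the claim at $t=a$ is thus different from $\delta_0$ and has $J_\mu(a)\le0$. This contradicts (15). ∎

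We shall use the S-lemma of Yakubovich [12] in the following form. *Let $P_0$ and $P$ be symmetric matrices, and let $P_0$ have a positive eigenvalue. If $\langle P\xi,\xi\rangle\ge0$ whenever $\langle P_0\xi,\xi\rangle>0$, then $P\ge\alpha P_0$ for some $\alpha\ge0$.* The usual statement has $\langle P_0\xi,\xi\rangle\ge0$ in the hypothesis. The two are equivalent, since that cone is here the closure of the open one.

**Lemma 4.2.** *Let $\mathcal F$ be a family of continuous functions on $R^n$. Suppose that there is no $\xi$ along which some member is strictly convex at a point and some member is strictly concave at a point. Then all members are convex, or all are concave, or there is an indefinite symmetric $P_0$ such that each member is a nonnegative multiple of $\langle P_0x,x\rangle$ plus an affine function.*

*Proof.* A continuous function $h(\sigma)$ that is not convex has a point of strict concavity. Indeed, $h$ rises above some chord $\ell$, and then $h-\ell+\varepsilon\sigma^2$ has an interior maximum on the corresponding interval for small $\varepsilon>0$. The same applies to $-h$. So, for each $\xi$, the restrictions of the members to lines parallel to $\xi$ are either all convex or all concave.

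Mollification preserves this property. Let $\mathcal P$ be the set of all Hessians, at all points, of all mollifications of members. Then

$$\langle P\xi,\xi\rangle\langle P'\xi,\xi\rangle\ge0\qquad(P,P'\in\mathcal P,\ \xi\in R^n).$$

Suppose first that all elements of $\mathcal P$ are semidefinite. Two nonzero ones cannot have opposite signs, because their kernels do not cover $R^n$. So all members are convex or all are concave.

Now let $P_0\in\mathcal P$ be indefinite, and let $P\in\mathcal P$. The S-lemma, applied to $(P_0,P)$ and to $(-P_0,-P)$, gives $\alpha P_0\le P\le\beta P_0$ with $\alpha,\beta\ge0$. Since $P_0$ is indefinite, $\alpha=\beta$.

Thus each mollified member has Hessian $\alpha(x)P_0$, with $\alpha\ge0$ smooth. By the symmetry of third derivatives, $\nabla\alpha\wedge P_0\xi=0$ for all $\xi$. As $P_0$ has rank at least two, $\alpha$ is constant. The mollifications therefore have the stated form. Functions of that form make up a closed cone in a finite-dimensional space, so the members have it too. ∎

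**Theorem 4.3.** *Let $H$ have the form (11) with $\phi(t,x)=\frac12\langle Q(t)x,x\rangle+\langle\gamma(t),x\rangle$ and $Q(t)$ symmetric. Then $H$ is exact on every subinterval of $[a,b]$ if and only if $\langle Q(t)\xi(t),\xi(t)\rangle$ changes sign downwards along no free motion $\xi$.*

*For constant $A$ and $Q$, this means that either $Q$ is semidefinite or*

$$(16)\qquad A^TQ+QA\ge\lambda Q\quad\text{for some }\lambda\in R .$$

*Proof.* Write $P_t(\xi)=\langle Q(t)\xi(t),\xi(t)\rangle$. This is a quadratic form on the space of free motions, and the function (12) equals $\frac12\sum\lambda_iP_\tau(\xi_i)$.

Assume the sign condition, and let (12) be positive at $\tau$. Then $P_\tau$ takes a positive value. For $s>\tau$, the S-lemma gives $P_s\ge\alpha P_\tau$ with $\alpha\ge0$. So (12) is nonnegative at $s$, and Theorem 3.1 applies on every subinterval.

Conversely, let $H$ be exact on a subinterval. Put $H_\nu(t,x,y)=\nu^{-2}H(t,\nu x,\nu y)$. With the terminal cost $\nu^{-2}l(\nu x)$, its functional is $\nu^{-2}I_{t,\nu y}(\nu x(\cdot))$. By Proposition 2.3(c), $H_\nu$ is exact on the same subinterval. Since $K$ is Lipschitz,

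$$H_\nu\to\langle y,A(t)x\rangle-\tfrac12\langle Q(t)x,x\rangle .$$

Lemma 4.1, with $z=0$, shows that $P_t(\xi)$ cannot be positive at the left end of the subinterval and negative at the right end.

Now let $A$ and $Q$ be constant. The sign condition is trivial for semidefinite $Q$. It also follows from (16), which makes $e^{-\lambda t}P_t(\xi)$ nondecreasing. If $Q$ is indefinite and the sign condition holds, the S-lemma gives for small $h>0$ a real $\lambda_h$ with

$$h^{-1}\big(e^{hA^T}Qe^{hA}-Q\big)\ge\lambda_hQ .$$

The left side is bounded and $Q$ is indefinite, so $\lambda_h$ is bounded. Letting $h\to0$ along a subsequence gives (16). ∎

**Theorem 4.4.** *Let $H$ be autonomous and satisfy* (H). *The following are equivalent.*

(A) *There is an interval on which every tilt of $H$ is exact.*

(B) *Every tilt of $H$ is exact on every interval.*

(C) *$H$ is of one of the types* (I), (II), (III) *of §1.*

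*Proof.* Assume (C). Each type is preserved by tilts, so it is enough to show that $H$ is exact. Type (I) is covered by Corollary 2.4, and type (III) by Theorem 4.3. For type (II), $\Lambda$ is jointly convex in $(x,w)$. Then $S(s,\cdot)$ is convex whenever $l$ is, and Proposition 2.3(b) is Bellman's principle. This proves (B), which implies (A).

Assume (A), on the interval $[a,b]$. We use large tilts to carry the state and the multiplier between two prescribed positions in a short time. Take any $(x_0,y_0)$ and $(x_1,y_1)$, and put

$$d=x_1-x_0,\qquad \pi(\tau)=y_0+\tau(y_1-y_0).$$

For small $\varepsilon>0$, consider the tilt with $v=d/\varepsilon$ and $\eta=(y_1-y_0)/\varepsilon$ on $[b-\varepsilon,b]$. Its Lagrangian is $\Lambda(x,w-v)+\langle\eta,x\rangle$. We compare it with

$$H_\varepsilon(\tau,x,p)=\langle p,d\rangle+H(x,\pi(\tau)+\varepsilon p),\qquad 0\le\tau\le1,$$

whose Lagrangian is

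$$\Lambda\big(x,(w-d)/\varepsilon\big)-\langle\pi(\tau),w-d\rangle/\varepsilon .$$

Let $\tilde I$ be the functional of $H_\varepsilon$ with a convex terminal cost $\tilde l$. Let $I$ be that of the tilt with the convex terminal cost $\varepsilon\tilde l-\langle y_1,\cdot\rangle$. Identify arcs by the change of time $t=b-\varepsilon+\varepsilon\tau$. Since $d\pi/dt=\eta$, an integration by parts shows that

$$I_{t,\,\pi(\tau)+\varepsilon p}(x)-\varepsilon\tilde I_{\tau,p}(x)$$

does not depend on the arc. So the two functionals have the same minimizers. The two Hamiltonians, at corresponding multipliers, differ by an affine function of $x$. Hence (10) passes from the tilt to $H_\varepsilon$, and $H_\varepsilon$ is exact on $[0,1]$.

For $\varepsilon\le1$ the $H_\varepsilon$ satisfy (H) with a common $k$. As $\varepsilon\to0$ they tend to $\langle p,d\rangle+H(x,\pi(\tau))$. Apply Lemma 4.1 with $A=0$, $z(\tau)=x_0+\tau d$ and $\phi(\tau,x)=-H(x,\pi(\tau))$. It shows that there is no $\xi$ along which $H(\cdot,y_0)$ is strictly concave at $x_0$ and $H(\cdot,y_1)$ is strictly convex at $x_1$.

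The two positions were arbitrary, so Lemma 4.2 applies to the family $\{H(\cdot,y):y\in R^n\}$. If neither (I) nor (II) holds, then

$$H(x,y)=\tfrac12\alpha(y)\langle P_0x,x\rangle+\langle\beta(y),x\rangle+K(y),$$

with $P_0$ indefinite, $\alpha\ge0$ and $\alpha\not\equiv0$.

It remains to use convexity in $y$. The function

$$\tfrac12\alpha(y)\langle P_0x,x\rangle=\lim_{\rho\to\infty}\rho^{-2}H(\rho x,y)$$

is convex in $y$ for every $x$, and $\langle P_0x,x\rangle$ takes both signs. So $\alpha$ is affine. Being nonnegative, it is a constant, and this constant is positive. Next,

$$\langle\beta(y)-\beta(0),x\rangle=\lim_{\rho\to\infty}\rho^{-1}\{H(\rho x,y)-H(\rho x,0)\}$$

is convex in $y$ for every $x$. So $\beta$ is affine, say $\beta(y)=A^Ty-\gamma$. Thus $H$ has the form in (III), with $Q=-\alpha P_0$.

Finally, $H$ is autonomous and exact on $[a,b]$, and hence exact on all subintervals. Theorem 4.3 gives (16). ∎

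For simple motions, large multipliers can take the place of the tilts.

**Theorem 4.5.** *Let $f=u$ and $L=\phi(x)+\psi(u)$, with $\phi$ locally Lipschitz and $\psi$ continuous. Let $U\subset R^n$ be compact and strictly convex, with $0$ in its interior. Then $H$ is exact on every interval if and only if $\phi$ is convex, concave, or a polynomial of degree two.*

*Proof.* Here $H=K(y)-\phi(x)$, with $K(y)=\max_U\{\langle y,u\rangle-\psi(u)\}$. Sufficiency follows from Theorem 4.4, since (16) holds for $A=0$.

For necessity, take $x_0\ne x_1$ and write $x_1-x_0=Td$ with $T>0$ and $d\in\partial U$. Let $e$ be an outer normal to $U$ at $d$, and put

$$H_\nu(x,y)=H(x,y+\nu e)-K(\nu e).$$

This adds $K(\nu e)-\nu\langle e,\dot x\rangle$ to the Lagrangian. Up to a constant, that only shifts the multiplier and adds a linear function to $l$. So $H_\nu$ is exact on $[0,T]$.

By strict convexity of $U$, the maximizers in $K(y+\nu e)$ tend to $d$, uniformly for bounded $y$. Hence $H_\nu\to\langle y,d\rangle-\phi(x)$. By Lemma 4.1, $\phi$ cannot be strictly convex at $x_0$ and strictly concave at $x_1$ along the same direction. For $x_0=x_1$ this is immediate from the definition. Lemma 4.2 completes the proof. ∎

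*Remarks to Theorems 4.4 and 4.5.* (i) The tilts cannot be dropped from Theorem 4.4. Every $H=-\phi(x)$ with $\phi$ locally Lipschitz is exact, since (12) is then constant. This is Hopf's case.

(ii) The condition $0\in\operatorname{int}U$ cannot be dropped from Theorem 4.5. For $n=1$, $U=[0,1]$ and $\phi=x^3$, the function (12) is nondecreasing, so the problem is exact.

(iii) The normalization $y^0=-1$ loses nothing. For $y^0<0$ the dual value function is $|y^0|V(t,y/|y^0|)$. As $y^0\uparrow0$ it converges locally uniformly to the support function of $-\operatorname{dom}S(t,\cdot)$. For an exact $H$ of the form (3), with data as described after (H) and $l$ convex, stability of viscosity solutions shows that this limit solves the dual equation of [11] with $y^0=0$.

## 5. A DIFFERENTIAL GAME AND AN EXAMPLE

Consider the game

$$\dot y=Fy+B_1u_1+B_2u_2,\qquad y(t)=y,$$

$$\mathcal J(u_1,u_2)=\int_t^b\Big\{K(y(\tau))+\tfrac12|u_1|^2-\tfrac12|u_2|^2\Big\}d\tau+g(y(b)).$$

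The matrices are constant, $K$ and $g$ are convex and Lipschitz, $u_1$ minimizes and $u_2$ maximizes. With $Q=B_1B_1^T-B_2B_2^T$, the Isaacs equation is

$$(17)\qquad W_t+\langle Fy,W_y\rangle-\tfrac12\langle QW_y,W_y\rangle+K(y)=0,\qquad W(b,\cdot)=g .$$

The *open-loop maximin* is $\sup_{u_2\in L^2}\inf_{u_1\in L^2}\mathcal J$. It is the outcome when the minimizing player knows the whole of the opponent's control in advance. Whether it equals the value of the game is the classical question of regularity [10].

**Corollary 5.1.** *Fix $K$ and $[a,b]$. The open-loop maximin is the viscosity solution of (17) for every convex Lipschitz $g$ if and only if either $Q$ is semidefinite or $FQ+QF^T\le\lambda Q$ for some real $\lambda$.*

*Proof.* Put $A=-F^T$ and $H=\langle y,Ax\rangle-\frac12\langle Qx,x\rangle+K(y)$, so that (17) is (5). The formula $g(y)=\max_x\{-\langle y,x\rangle-l(x)\}$ is a bijection between convex terminal costs $l$ and convex Lipschitz functions $g$.

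Write $K$ and $g$ as maxima of affine functions, and encode their slopes in an arc by $\dot x=Ax+w$ and its terminal point. Since

$$\tfrac d{d\tau}\langle x,y\rangle=\langle w,y\rangle+\langle x,B_1u_1+B_2u_2\rangle,$$

we obtain

$$\mathcal J=\max_{x(\cdot)}\Big\{-\langle y,x(t)\rangle-l(x(b))-\int_t^b\big[K^*(\dot x-Ax)+\langle x,B_1u_1+B_2u_2\rangle\big]d\tau\Big\}+\tfrac12\|u_1\|^2-\tfrac12\|u_2\|^2 .$$

For fixed $u_2$, the functional $\mathcal J$ is the sum of $\frac12\|u_1\|^2$ and a continuous convex function of the trajectory, which depends affinely on $u_1$. The Fenchel–Rockafellar theorem [8] therefore allows us to exchange $\inf_{u_1}$ with the maximum over arcs. The infimum in $u_1$ then contributes $-\frac12\|B_1^Tx\|^2$, and the supremum in $u_2$ contributes $\frac12\|B_2^Tx\|^2$.

So the open-loop maximin equals $-\min I_{t,y}=V(t,y)$. The result follows from Theorem 4.3. ∎

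We close with a problem in which exactness depends on a single sign.

**Example.** Take

$$\dot x_1=x_2,\qquad \dot x_2=u\in U,\qquad L=\varepsilon x_1x_2+\psi(u),\qquad \varepsilon=\pm1,$$

with $U\subset R$ compact and $\psi$ continuous. The running cost is neither convex nor concave in $x$. Along free motions, $\frac d{dt}(\varepsilon\xi_1\xi_2)=\varepsilon\xi_2^2$. By Theorem 4.3, the Hamiltonian is exact on every interval if $\varepsilon=1$, and on no interval if $\varepsilon=-1$, whatever $U$ and $\psi$ are.

The failure can be computed by hand. Let $\varepsilon=-1$, $U=\{0\}$, $\psi=0$ and $[a,b]=[-1,1]$. Let $l$ be the indicator of the segment $\{(\sigma,\sigma):|\sigma|\le1\}$. The admissible trajectories are $(\sigma t,\sigma)$, and their cost from time $t$ is $-\frac12\sigma^2(1-t^2)$. Hence

$$V(t,y)=|ty_1+y_2|+\tfrac12(1-t^2).$$

On the other hand, for $t\le0$,

$$V^0(t,y)=\tfrac12+\max_{|\sigma|\le1}\big\{-\sigma(ty_1+y_2)-\tfrac12\sigma^2t^2\big\}.$$

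Thus $V(-1,0)=0$ and $V^0(-1,0)=\frac12$. The dual principle of optimality fails, although $V$ is locally Lipschitz and satisfies (5) almost everywhere.

## REFERENCES

1. J.-P. Aubin and A. Cellina, *Differential inclusions*, Springer, Berlin, 1984.
2. M. Bardi and I. Capuzzo-Dolcetta, *Optimal control and viscosity solutions of Hamilton–Jacobi–Bellman equations*, Birkhäuser, Boston, 1997.
3. M. Bardi and L. C. Evans, *On Hopf's formulas for solutions of Hamilton–Jacobi equations*, Nonlinear Anal. **8** (1984), 1373–1381.
4. P. Bernard, *Semi-concave singularities and the Hamilton–Jacobi equation*, Regul. Chaotic Dyn. **18** (2013), 674–685; arXiv:1406.0793.
5. P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton–Jacobi equations, and optimal control*, Birkhäuser, Boston, 2004.
6. L. Cesari, *Optimization theory and applications*, Springer, New York, 1983.
7. Y. T. Chow, J. Darbon, S. Osher and W. Yin, *Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton–Jacobi equations*, J. Comput. Phys. **387** (2019), 376–409; arXiv:1704.02524.
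8. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.
9. E. Hopf, *Generalized solutions of non-linear equations of first order*, J. Math. Mech. **14** (1965), 951–973.
10. N. N. Krasovskii and A. I. Subbotin, *Game-theoretical control problems*, Springer, New York, 1988.
11. A. Nowakowski, *The dual dynamic programming*, Proc. Amer. Math. Soc. **116** (1992), 1089–1096.
12. I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev. **49** (2007), 371–418.
13. R. T. Rockafellar and P. R. Wolenski, *Convexity in Hamilton–Jacobi theory. I: Dynamics and duality*, SIAM J. Control Optim. **39** (2000), 1323–1350.
14. V. Roos, *Solutions variationnelles et solutions de viscosité de l'équation de Hamilton–Jacobi*, doctoral thesis, Université Paris-Dauphine, 2017.
15. Q. Wei, *Viscosity solution of the Hamilton–Jacobi equation by a limiting minimax method*, Nonlinearity **27** (2014), 17–41.
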